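# Distributed MPC of Linear Networks: Linear Stabilizability from Nonlinear Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based distributed predictive control confines each subsystem of a linear network to a set of its own. This paper asks which networks admit such sets when the local state feedbacks may be arbitrary functions. It is shown that, if a bounded Cartesian product of local sets can be made invariant with a margin, then the network is stabilized by a static linear gain that uses the same information and has a block-diagonal quadratic Lyapunov function. For decentralized feedback and subsystems of order at most $\nu$, local linear matrix inequalities determine the best contraction rate of the tubes within a factor $\sqrt\nu$, and the largest tolerable coupling within a factor $2\nu$, whatever the size and topology of the network. The factor $\sqrt\nu$ is attained. The test is exact for $\nu=1$, whereas for $\nu=2$ the existence of such tubes is undecidable.

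## 1. Introduction

A large plant is often regulated by several local controllers, each of which sees only part of the state. Tube-based distributed model predictive control (DMPC) obtains global guarantees in this setting through a system of promises. Every controller keeps its own state in a given set, provided that its neighbours do the same (Mayne et al., 2005; Farina and Scattolini, 2012). The product of these sets is then invariant for the whole plant.

Many such schemes also assume that a block-diagonal linear gain stabilizes the global plant. Hernandez et al. (2017) showed that this assumption comes for free with linear tube controllers: local gains whose tubes are constraint admissible are globally stabilizing. They closed by asking which couplings allow an invariant product set to exist. Their theorem also leaves out the designs that replace the gains by nonlinear laws (Riverso et al., 2014; Ghasemi et al., 2019). These designs need no global gain, and nonlinear laws can produce tubes where no linear gain does. One might therefore expect them to reach plants that violate the assumption.

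This paper addresses both matters, for discrete-time linear networks under state feedback and for tubes that are invariant with a margin.

1. **Nonlinear tubes imply linear stabilizability** (Theorem 7). For any information pattern, the existence of tubes implies that of a stabilizing linear gain with the same pattern and a block-diagonal quadratic Lyapunov function. The laws need not be continuous, nor the tubes convex.
2. **The coupling question has a convex answer, up to a local factor** (Theorem 10). For decentralized laws, local linear matrix inequalities (LMIs) are necessary for tubes to exist. They are sufficient up to a factor that depends only on the largest subsystem order.
3. **It has no exact algorithmic answer** (Theorem 13). Existence is a linear program for first-order subsystems, and is undecidable once second-order subsystems are allowed.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 contains the results, Section 5 examines their sharpness through three examples, and Section 6 concludes.

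*Notation.* Let $\mathcal M=\{1,\dots,M\}$. The operators $\operatorname{col}$ and $\operatorname{diag}$ stack blocks vertically and diagonally, and $A_{\bullet j}$ is block column $j$ of $A$. The Euclidean norm is $|\cdot|$, with closed unit ball $\mathbb B$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{abs}(\cdot)$ is the entrywise modulus. The unit vectors are $e_k$, and $\mathbf 1$ is a vector of ones. Minkowski addition is $\oplus$; infinite sums are used only when they converge absolutely. A C-set is compact and convex, with the origin in its interior.

## 2. Preliminaries

### 2.1 Local and global dynamics

Subsystem $i\in\mathcal M$ has state $x^i\in\mathbb R^{n_i}$, input $u^i\in\mathbb R^{m_i}$ with $m_i\ge0$, and dynamics

$$x^{i+}=\sum_{j\in\mathcal N_i}\left(A_{ij}x^j+B_{ij}u^j\right).\tag{1}$$

Here $\mathcal N_i$ consists of $i$ and the subsystems that act on it. Put $\mathcal O_j=\{i: j\in\mathcal N_i\}$, $n=\sum_i n_i$ and $\nu=\max_i n_i$. The global model is $x^+=Ax+Bu$. The *couplings* are the blocks $A_{ij},B_{ij}$ with $i\ne j$.

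### 2.2 Distributed control

The usual standing assumption of tube-based DMPC is the following. In this paper it appears only as a conclusion.

**Assumption 1** (Block-diagonal stabilizability). For some $K=\operatorname{diag}(K_i)$, the matrix $A+BK$ and all the matrices $A_{ii}+B_{ii}K_i$ are Schur.

An *information pattern* assigns to controller $i$ the set $\mathcal I_i\subseteq\mathcal M$ of subsystems whose states it reads. The pattern is *decentralized* if $\mathcal I_i=\{i\}$ for all $i$.

**Definition 2** (Structured law). A map $\kappa=\operatorname{col}(\kappa_i)$ is structured if each $\kappa_i(x)$ depends only on $(x^j)_{j\in\mathcal I_i}$. No regularity is required. Its closed loop is $f_\kappa(x)=Ax+B\kappa(x)$. For a linear law $\kappa(x)=Kx$, write $F=A+BK$.

Following Hernandez et al. (2017), a set $\mathbb Z=\mathbb Z_1\times\dots\times\mathbb Z_M$ with $\mathbb Z_i\subseteq\mathbb R^{n_i}$ is called *square*.

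**Definition 3** (Strict tubes). Nonempty bounded sets $\mathbb Z_i$ are strict tubes for $\kappa$ if, for some $\varepsilon>0$,

$$f_\kappa(\mathbb Z)\oplus\varepsilon\mathbb B\subseteq\mathbb Z.\tag{2}$$

Some margin is needed for stability, since the map $(x^1,x^2)\mapsto(x^2,x^1)$ preserves $[-1,1]^2$.

**Remark 4.** Given compact constraint sets $\mathbb X_i,\mathbb U_i$, tube MPC chooses a Schur $F_{ii}$ and a compact $\mathbb Z_i$ such that

$$F_{ii}\mathbb Z_i\oplus\bigoplus_{j\ne i}\left(A_{ij}\mathbb X_j\oplus B_{ij}\mathbb U_j\right)\subseteq\mathbb Z_i .$$

The tube is *admissible* if $\mathbb Z_i$ and $K_i\mathbb Z_i$ lie in the interiors of $\mathbb X_i$ and $\mathbb U_i$. Admissible tubes become strict on adding $\bigoplus_{k\ge0}F_{ii}^k\varepsilon\mathbb B$ with $\varepsilon$ small. The nonlinear tubes of Riverso et al. (2014) have a margin by construction.

Conversely, suppose that there is no input coupling and that decentralized linear gains have strict tubes. These can be replaced by the closed convex hulls of $\mathbb Z_i\oplus(-\mathbb Z_i)$, and scaled down at will. They are then admissible once the state constraints are shrunk to $\mathbb Z_i\oplus\delta\mathbb B$ with $\delta$ small.

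## 3. Existing approaches

### 3.1 Linear matrix inequalities

A standard way to meet Assumption 1 is to seek a structured gain $K$ and a matrix $Q=\operatorname{diag}(Q_i)\succ0$ such that

$$(A+BK)\,Q\,(A+BK)^\top\prec Q.\tag{3}$$

After a Schur complement, this is an LMI in $Q$ and $Y=KQ$ (Geromel et al., 1994; Furieri et al., 2019). Versions with one matrix variable per link appear in Langbort et al. (2004) and Sootla et al. (2019). In these works the LMIs serve as sufficient conditions for stability or performance.

Some certificates are known to imply a block-diagonal Lyapunov function when the closed loop is already linear. Sootla et al. (2019) derive one from a stable comparison system. For scalar blocks, contraction in a weighted $\ell_p$ norm implies contraction in a weighted $\ell_2$ norm. This is classical for $p=\infty$; for other $p$, see Hayat et al. and, up to a constant, Johnson and Jones (1978). None of these results produces a linear gain from a nonlinear law.

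### 3.2 Square invariant sets

Sufficient conditions for square invariant sets, or families of them, have been based on comparison systems (Raković et al., 2010), linear programs (Riverso et al., 2014; Ghasemi et al., 2019) and LMIs (Nilsson and Ozay, 2016). Each fixes a parametrization, so its failure does not show that tubes are absent. The restriction to linear laws can matter too, as is known from peak-to-peak control (Stoorvogel, 1995).

For fixed matrices, invariance under Minkowski sums of linear images is related to the 1-radius (Protasov, 1997). Kiefer (2018) proved the undecidability of a threshold problem for sums of absolute values of matrix products, with the dimension as part of the input. In dimension two, Quartz et al. (2026) proved that matrix mortality is undecidable. The reduction in Section 4.4 uses neither result.

## 4. Global stabilization via nonlinear tubes

### 4.1 A width that no structured law can reduce

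If (3) has no solution, its dual defines a notion of width for sets. It will turn out that no structured law can decrease the width of a square set.

The argument uses two classical ideas. The separation step is a synthesis version of the alternative of Barker et al. (1978). The use of Gaussian independence to remove nonlinear laws recalls the theory of static teams (Radner, 1962).

**Lemma 5.** Suppose that (3) has no solution. Then there are zero-mean, jointly Gaussian vectors $z=\operatorname{col}(z^j)\in\mathbb R^n$ and $\zeta^j\in\mathbb R^{n_j}$, $j\in\mathcal M$, with $\mathbf E|z|>0$, such that for all $i,j$:

1. $\zeta^j$ has the same distribution as $z^j$;
2. $A_{\bullet j}^\top z-\zeta^j$ is independent of $\zeta^j$;
3. $B_{\bullet i}^\top z$ is independent of the family $(\zeta^j)_{j\in\mathcal I_i}$.

*Proof.* Let $B^{(j)}$ collect the block columns $B_{\bullet i}$ with $j\in\mathcal I_i$. These are the inputs that can react to $x^j$. Put $C_j=[A_{\bullet j}\ \ B^{(j)}]$, and let $E_j=[I_{\bullet j}\ \ 0]$ have the same size. Consider the convex cone of matrices

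$$\sum_j\left(E_j\Sigma_jE_j^\top-C_j\Sigma_jC_j^\top\right),\qquad \Sigma_j=\begin{bmatrix}Q_j&Y_j^\top\\ Y_j&\ast\end{bmatrix}\succeq0.\tag{4}$$

Suppose that one of them is positive definite. Then $Q=\sum_jE_j\Sigma_jE_j^\top=\operatorname{diag}(Q_j)\succ0$. With $K^{(j)}=Y_jQ_j^{-1}$, a Schur complement gives

$$\Sigma_j\succeq\begin{bmatrix}I\\K^{(j)}\end{bmatrix}Q_j\begin{bmatrix}I\\K^{(j)}\end{bmatrix}^\top .$$

Take $K^{(j)}$ as the free part of block column $j$ of a structured gain. Then $FQF^\top\preceq\sum_jC_j\Sigma_jC_j^\top\prec Q$, contrary to the hypothesis.

The cone (4) can therefore be separated from the open positive definite cone. This gives a nonzero $X=R^\top R$, with $R\in\mathbb R^{n\times n}$, whose trace inner product with every matrix (4) is nonpositive. Choosing $\Sigma_j=vv^\top$ and the other $\Sigma_k$ zero shows that $|RE_jv|\le|RC_jv|$ for all $v$. Hence there are matrices $\Gamma_j$ with

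$$\|\Gamma_j\|\le1,\qquad \Gamma_jRC_j=RE_j .$$

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$, and define

$$z=R^\top g,\qquad \zeta^j=R_{\bullet j}^\top\left(\Gamma_jg+(I-\Gamma_j\Gamma_j^\top)^{1/2}g'\right).$$

Since $R\neq0$, $\mathbf E|z|>0$. Both $z^j$ and $\zeta^j$ have covariance $X_{jj}$, which proves claim 1. Moreover,

$$\mathbf E[\zeta^jz^\top]\,C_j=R_{\bullet j}^\top\Gamma_jRC_j=[X_{jj}\ \ 0].$$

Thus $\zeta^j$ is uncorrelated with $A_{\bullet j}^\top z-\zeta^j$, and with $B_{\bullet i}^\top z$ whenever $j\in\mathcal I_i$. Since all the vectors are jointly Gaussian, claims 2 and 3 follow. ∎

For a nonempty $\mathbb S\subseteq\mathbb R^n$, define the width

$$\Phi(\mathbb S)=\mathbf E\sup_{x\in\mathbb S}z^\top x\in[0,\infty].$$

It is monotone under inclusion and invariant under translation. With $c=\mathbf E|z|>0$,

$$\Phi(\mathbb S\oplus\varepsilon\mathbb B)=\Phi(\mathbb S)+c\varepsilon,\qquad \Phi(\mathbb S)\le c\operatorname{diam}\mathbb S.\tag{5}$$

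**Proposition 6.** Suppose that (3) has no solution. Then $\Phi(f_\kappa(\mathbb Z))\ge\Phi(\mathbb Z)$ for every structured law $\kappa$ and every nonempty bounded square set $\mathbb Z$.

*Proof.* First let each $\mathbb Z_j$ be finite. Let $x^j$ maximize $y\mapsto y^\top\zeta^j$ over $\mathbb Z_j$, with ties broken by a fixed order. Then $x^j$ is a finitely valued Borel function of $\zeta^j$. Because $\mathbb Z$ is square, $x=\operatorname{col}(x^j)$ belongs to $\mathbb Z$.

The input $\kappa_i(x)$ is a finitely valued Borel function of $(\zeta^j)_{j\in\mathcal I_i}$. Claim 3 of Lemma 5 therefore gives $\mathbf E[z^\top B_{\bullet i}\kappa_i(x)]=0$. Claim 2 gives $\mathbf E[z^\top A_{\bullet j}x^j]=\mathbf E[(\zeta^j)^\top x^j]$. Using claim 1 as well,

$$\Phi(f_\kappa(\mathbb Z))\ge\mathbf E[z^\top f_\kappa(x)]=\sum_j\mathbf E\max_{y\in\mathbb Z_j}y^\top\zeta^j=\sum_j\mathbf E\max_{y\in\mathbb Z_j}y^\top z^j=\Phi(\mathbb Z).$$

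In general, for each $\delta>0$ there is a finite square set $\mathbb Z'\subseteq\mathbb Z$ with $\mathbb Z\subseteq\mathbb Z'\oplus\delta\mathbb B$. Then

$$\Phi(f_\kappa(\mathbb Z))\ge\Phi(f_\kappa(\mathbb Z'))\ge\Phi(\mathbb Z')\ge\Phi(\mathbb Z)-c\delta,$$

and $\delta$ is arbitrary. ∎

### 4.2 From nonlinear tubes to linear gains (main result)

Proposition 6 concerns a single step, so the sets and the laws may vary with time.

**Theorem 7.** Fix any information pattern. Suppose that there are nonempty bounded square sets $\mathbb Z^t$ and structured laws $\kappa^t$, $t\ge0$, that satisfy one of the following conditions.

- (a) The diameters of the $\mathbb Z^t$ are uniformly bounded, and $f_{\kappa^t}(\mathbb Z^t)\oplus\varepsilon\mathbb B\subseteq\mathbb Z^{t+1}$ for all $t$ and a fixed $\varepsilon>0$.
- (b) The set $\mathbb Z^0$ has nonempty interior, $f_{\kappa^t}(\mathbb Z^t)\subseteq\mathbb Z^{t+1}$ for all $t$, and $\operatorname{diam}\mathbb Z^t\to0$.

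Then (3) holds for a structured static linear gain $K$ and a block-diagonal $Q\succ0$. In particular, if some decentralized law has strict tubes, then Assumption 1 holds.

*Proof.* Suppose that (3) has no solution. Under (a), Proposition 6 and (5) give $\Phi(\mathbb Z^t)\ge c\varepsilon t$, which contradicts the bound on the diameters. Under (b), they give $c\operatorname{diam}\mathbb Z^t\ge\Phi(\mathbb Z^t)\ge\Phi(\mathbb Z^0)>0$, again a contradiction.

Strict tubes are the constant case of (a). Finally, (3) says that $\|Q^{-1/2}FQ^{1/2}\|<1$. The same bound holds for every principal block submatrix. As $Q$ is block diagonal, $F$ and all the $F_{ii}$ are Schur. ∎

**Remark 8.** Infeasibility of the single LMI (3) thus rules out strict tubes for every law with the given pattern. By (b), it also rules out invariant families of square C-sets governed by an asymptotically stable comparison system. When tubes do exist, the last step of the proof shows that the linear closed loop remains stable after any subsystems are unplugged.

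**Remark 9.** Controller memory does not change the conclusion, as long as it is part of the local tube. Suppose that tube $i$ is a set of pairs $(x^i,\xi^i)$, with $\xi^i$ in an arbitrary memory set, and that controller $i$ reads the pairs indexed by $\mathcal I_i$. Suppose also that the product of the tubes is invariant under perturbations of size $\varepsilon$ in the plant state, and that its projection on the plant state is bounded. For each $x^i$ in the projection of tube $i$, select one compatible $\xi^i$. This defines a static structured law for which the projections are strict tubes.

### 4.3 Conditions on the coupling

The pattern is decentralized from here on. For $\mu>0$, let $\mathcal L(\mu)$ denote the following LMIs in $Y_j$ and symmetric $Q_j,S_{ij}$:

$$\begin{bmatrix}\operatorname{diag}_{i\in\mathcal O_j}(S_{ij})&\operatorname{col}_{i\in\mathcal O_j}(A_{ij}Q_j+B_{ij}Y_j)\\ \star&Q_j\end{bmatrix}\succ0,\qquad j\in\mathcal M,\tag{6a}$$

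$$\sum_{j\in\mathcal N_i}S_{ij}\prec\mu^2Q_i,\qquad i\in\mathcal M.\tag{6b}$$

Here $\star$ is the transposed block. Each inequality involves one subsystem and its links. A solution defines the gains $K_j=Y_jQ_j^{-1}$.

Three numbers are to be compared:

- $\lambda$ is the infimum of the $\mu$ for which $\mathcal L(\mu)$ is feasible;
- $\tau$ is the infimum of the $\mu>0$ for which $f_\kappa(\mathbb Z)\subseteq\mu\mathbb Z$ for some decentralized law and some square C-set;
- $\tau_{\rm lin}$ is the same infimum over linear decentralized laws.

**Theorem 10.** The following hold for every network (1).

- (i) If some decentralized law has strict tubes, then $\mathcal L(1)$ is feasible.
- (ii) If $\mathcal L(\mu)$ is feasible, then its gains satisfy $F\mathbb Z\subseteq\beta\mathbb Z$ for some $\beta<\sqrt\nu\,\mu$ and a square C-set whose factors are zonotopes. Moreover,

$$\lambda\le\tau\le\tau_{\rm lin}\le\sqrt\nu\,\lambda.\tag{7}$$

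- (iii) If $\mathcal L(1)$ is feasible, then its gains have strict tubes after all the couplings are multiplied by any $\theta$ with $|\theta|\le1/(2\nu)$.

*Proof.* (i) Form an auxiliary network in which each term of (1) is a subsystem without inputs:

$$x^{i+}=\sum_{j\in\mathcal N_i}w^{ij},\qquad w^{ij+}=A_{ij}x^j+B_{ij}u^j.$$

Let $\mathbb W_{ij}=\{A_{ij}y+B_{ij}\kappa_j(y):y\in\mathbb Z_j\}$. Since the law is decentralized and $\mathbb Z$ is square, (2) reads

$$\bigoplus_{j\in\mathcal N_i}\mathbb W_{ij}\oplus\varepsilon\mathbb B\subseteq\mathbb Z_i,\qquad i\in\mathcal M .$$

In particular, the $\mathbb W_{ij}$ are bounded. With $\delta=\varepsilon/(M+1)$, the sets $\mathbb Z_i$ and $\mathbb W_{ij}\oplus\delta\mathbb B$ are strict tubes for the auxiliary network, with margin $\delta$.

Theorem 7 gives a solution of (3) for that network. Denote its gains by $K_j$, and its diagonal blocks by $Q_i$ for $x^i$ and $S_{ij}$ for $w^{ij}$. With $F_{ij}=A_{ij}+B_{ij}K_j$, principal submatrices of (3) give

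$$\sum_{j\in\mathcal N_i}S_{ij}\prec Q_i,\qquad \operatorname{col}_i(F_{ij})\,Q_j\operatorname{col}_i(F_{ij})^\top\prec\operatorname{diag}_i(S_{ij}).$$

By a Schur complement, this is $\mathcal L(1)$.

(ii) Change local coordinates so that every $Q_i=I$, and put $H_{ij}=S_{ij}^{-1/2}F_{ij}$. Then (6) becomes

$$\sum_{i\in\mathcal O_j}H_{ij}^\top H_{ij}\prec I,\qquad\sum_{j\in\mathcal N_i}S_{ij}\prec\mu^2I.\tag{8}$$

Split the link from $j$ to $i$, including the case $i=j$, into $n_i$ scalar *channels* $\ell$. Each channel carries a column $a_\ell$ of $S_{ij}^{1/2}$ and the corresponding row $b_\ell^\top$ of $H_{ij}$. Thus $F_{ij}=\sum_{\ell:j\to i}a_\ell b_\ell^\top$.

Let $U_j$ have as columns the $a_\ell$ of the channels entering $j$. Let $V_j$ have as rows the $b_\ell^\top$ of the channels leaving $j$. By (8), $\|V_j\|<1$ and $\|U_j\|_F<\sqrt\nu\,\mu$. Therefore $T_j=\operatorname{abs}(V_jU_j)$ satisfies

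$$\|T_j\|\le\|V_jU_j\|_F<\sqrt\nu\,\mu .$$

Let $T$ be the square matrix indexed by all channels that has the block $T_j$ in the rows leaving $j$ and the columns entering $j$, and zeros elsewhere. Different blocks share no row and no column, so $\|T\|=\max_j\|T_j\|$. Choose $\beta$ with $\|T\|<\beta<\sqrt\nu\,\mu$, and put

$$r=\sum_{k\ge0}(T/\beta)^k\mathbf 1,\qquad\text{so that}\quad r\ge\mathbf 1,\quad Tr=\beta(r-\mathbf 1).\tag{9}$$

Define

$$\mathbb Z_i=\bigoplus_{\ell\text{ entering }i}r_\ell\,[-a_\ell,a_\ell].$$

This is a C-set because $S_{ii}\succ0$. If $x\in\mathbb Z$ and $\ell$ leaves $j$, then $|b_\ell^\top x^j|\le(Tr)_\ell\le\beta r_\ell$. Hence $F\mathbb Z\subseteq\beta\mathbb Z$, which also proves the last inequality in (7).

The middle inequality is immediate. For the first, suppose that $f_\kappa(\mathbb Z)\subseteq\mu\mathbb Z$ for a square C-set, and let $\mu'>\mu$. Then the $\mathbb Z_i$ are strict tubes for the plant $(A/\mu',B/\mu')$. Applying (i) to that plant and multiplying the $S_{ij}$ by $\mu'^2$ gives a solution of $\mathcal L(\mu')$.

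(iii) Start from (8) with $\mu=1$, but now form channels only for links with $i\ne j$. Define $U_j$ and $V_j$ from these channels. Both factors of $F_{jj}=S_{jj}^{1/2}H_{jj}$ are contractions, so $F_{jj}F_{jj}^\top\preceq S_{jj}$ and $F_{jj}^\top F_{jj}\preceq H_{jj}^\top H_{jj}$. Hence (8) gives

$$U_jU_j^\top\prec I-F_{jj}F_{jj}^\top,\qquad V_j^\top V_j\prec I-F_{jj}^\top F_{jj}.$$

In particular $\|F_{jj}\|<1$. Telescoping and taking traces yields

$$\sum_{k\ge0}\|F_{jj}^kU_j\|_F^2<\nu,\qquad\sum_{k\ge0}\|V_jF_{jj}^k\|_F^2<\nu .$$

Now set $T_j=\sum_{k\ge0}\operatorname{abs}(V_jF_{jj}^kU_j)$. In the manner of the peak-gain bound of Boyd and Doyle (1987),

$$\|T_j\|\le\sum_{k\ge0}\|V_jF_{jj}^{\lceil k/2\rceil}\|_F\,\|F_{jj}^{\lfloor k/2\rfloor}U_j\|_F<2\nu.$$

The last step is the Cauchy–Schwarz inequality, since each exponent occurs at most twice in each factor. Assemble $T$ as before, and define $r$ by (9) with $\beta=2\nu$. Put

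$$\mathbb W_i=\bigoplus_{\ell\text{ entering }i}r_\ell\,[-a_\ell,a_\ell],\qquad\mathbb Z_i=\bigoplus_{k\ge0}F_{ii}^k(\mathbb W_i\oplus\varepsilon\mathbb B).$$

Let $x\in\mathbb Z$, and let $\ell$ leave $j$. For small $\varepsilon$,

$$|\theta\, b_\ell^\top x^j|\le|\theta|(Tr)_\ell+O(\varepsilon)\le r_\ell-1+O(\varepsilon)\le r_\ell .$$

Thus $\sum_{j\ne i}\theta F_{ij}x^j\in\mathbb W_i$. Since $F_{ii}\mathbb Z_i\oplus\mathbb W_i\oplus\varepsilon\mathbb B=\mathbb Z_i$, the tubes are strict. ∎

**Remark 11.** Parts (i) and (iii) locate, within a factor $2\nu$, the largest scaling of the couplings that any decentralized law can tolerate with strict tubes. By (7), nonlinear laws improve the contraction rate by at most $\sqrt\nu$. For a network of masses, each described by position and velocity, these factors are $4$ and $\sqrt2$, however many neighbours each mass has.

For $\nu=1$, strict tubes exist if and only if $\mathcal L(1)$ is feasible, and linear gains with symmetric intervals $[-r_i,r_i]$ suffice. Writing $v_j=K_jr_j$, existence is then the linear feasibility problem

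$$\sum_j|A_{ij}r_j+B_{ij}v_j|<r_i,\qquad i\in\mathcal M.$$

### 4.4 Non-existence of an exact test

The gap in Theorem 10 opens at $\nu=2$. No algorithm can close it, even for fully actuated subsystems. The proof uses networks in which all feedback of interest passes through one scalar subsystem.

Consider a finite directed graph, with loops and parallel links allowed. Each node $v$ has a state $x^v$, and each link $\ell$, with origin $o(\ell)$, has a matrix $G_\ell$. One node, the *hub* $0$, is scalar. The associated network has one subsystem per node and one per link:

$$x^{\ell+}=x^{o(\ell)}+u^\ell,\qquad x^{v+}=\sum_{\ell\text{ entering }v}G_\ell x^\ell+u^v .$$

It has $A_{ii}=0$ and $B=I$. For a path $w$ with origin $o(w)$, let $G_w$ be the product of its matrices. Let $J=\sum_w|G_w|$, summed over the paths that leave the hub and end on first returning to it.

**Lemma 12.** Suppose that $\sum_w\|G_w\|$ is finite over the paths that avoid the hub. If $J<1$, then the zero law has strict tubes. If $J\ge1$, then no decentralized law has strict tubes.

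*Proof.* Consider the inclusions

$$\bigoplus_{\ell\text{ entering }v}G_\ell\mathbb Z_{o(\ell)}\oplus\varepsilon\mathbb B\subseteq\mathbb Z_v\quad\text{for all nodes }v.\tag{10}$$

Suppose that $J<1$. Put $\mathbb Z_0=[-1,1]$ and, for $v\ne0$,

$$\mathbb D_v=\varepsilon\mathbb B\oplus\bigoplus_{\ell:0\to v}G_\ell\mathbb Z_0,\qquad \mathbb Z_v=\bigoplus_wG_w\mathbb D_{o(w)}.$$

The last sum runs over the paths that avoid the hub and end at $v$, including the empty path. These sets are bounded, and (10) is an equality for $v\ne0$. At the hub, its left side is $(J+O(\varepsilon))[-1,1]$. So (10) holds for small $\varepsilon$. Adding the sets $\mathbb Z_\ell=\mathbb Z_{o(\ell)}\oplus\delta\mathbb B$, with $\delta$ small, gives strict tubes for the zero law.

Conversely, suppose that a decentralized law has strict tubes. Since $A_{ii}=0$ and $B=I$, fixing $x^i$ shows that $\mathbb Z_i$ contains a translate of $\bigoplus_{j\ne i}A_{ij}\mathbb Z_j\oplus\varepsilon\mathbb B$. The sets $\mathbb Z_i\oplus(-\mathbb Z_i)$ are therefore strict tubes for the zero law. Eliminating the link subsystems gives a solution of (10) in nonempty bounded sets.

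Substitute the inclusions for $v\ne0$ repeatedly into the one for the hub. Diameters add under Minkowski sums on the line, so in the limit

$$J\operatorname{diam}\mathbb Z_0+2\varepsilon\le\operatorname{diam}\mathbb Z_0.$$

Hence $J<1$. ∎

**Theorem 13.** No algorithm decides whether some decentralized law has strict tubes, even for networks with rational $A$, $\nu=2$, $A_{ii}=0$ and $B=I$. The same holds if the law is required to be linear, or to be zero.

*Proof.* A two-counter machine has finitely many states, one of which, $q_h$, halts. Each other state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting from zero counters is undecidable (Minsky, 1967). By Lemma 12, it suffices to construct a graph with $J<1$ if the machine halts and $J=1$ otherwise.

*Step 1: counters as measures.* For a prime $p$, define two operators on finite signed measures on $\mathbb R$. The operator $\mathsf D_p$ takes the image under $y\mapsto py$. The operator $\mathsf I_p$ averages the images under $y\mapsto(y+k)/p$ for $k=0,\dots,p-1$. Both are well defined modulo one; related operators appear in Bost and Connes (1995). All identities between measures below are modulo one.

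Let $\omega_N$ be the uniform probability on $\{0,1/N,\dots,(N-1)/N\}$. Then

$$\mathsf I_p\omega_N=\omega_{pN},\qquad \mathsf D_p\omega_N=\begin{cases}\omega_{N/p},&p\mid N,\\ \omega_N,&p\nmid N.\end{cases}$$

In particular, operators for different primes commute on these measures. Encode the counter values $(a,b)$ by

$$\sigma_{a,b}=(1-\mathsf I_2)(1-\mathsf I_3)\,\omega_{2^a3^b}.$$

On these measures, $\mathsf I_2$ increments $a$. The operator $\mathsf D_2$ decrements $a$ if $a>0$, and gives zero otherwise. The operator $1-\mathsf I_2\mathsf D_2$ preserves $\sigma_{a,b}$ if $a=0$, and gives zero otherwise. The prime $3$ acts on $b$ in the same way.

Let $\mathsf P_{q'q}$ be the sum of the operators for the transitions from state $q$ to state $q'$. It is a combination of the words $1,\mathsf I_p,\mathsf D_p,\mathsf I_p\mathsf D_p$, for $p=2,3$, with coefficients in $\{0,\pm1\}$.

*Step 2: a positive background.* Minkowski sums cannot produce negative coefficients, so these will be absorbed in an operator whose effect is known exactly. Define

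$$\pi=\sum_{a,b\ge0}2^{-a-b}\omega_{2^a3^b},\qquad\mathsf T=(1+\mathsf I_2+2\mathsf D_2+\mathsf I_3+2\mathsf D_3)^2 .$$

Comparing coefficients gives $(\mathsf I_p+2\mathsf D_p)\pi=3\pi$ for $p=2,3$. Hence $\mathsf T\pi=49\pi$. In the formal expansion of $\mathsf T$, the coefficients sum to $49$, and each word used in Step 1 has coefficient at least one. So $\mathsf T\pm\mathsf P_{q'q}$ has nonnegative coefficients.

Also, $(1-\mathsf I_3\mathsf D_3)(1-\mathsf I_2\mathsf D_2)\pi=\sigma_{0,0}$. Add to $\mathsf P$ two preliminary states that apply these two factors in turn and lead to the start of the machine. Call the first of them $q_0$.

*Step 3: the graph.* Besides the hub, take nodes $v_2$, $v_3$, and *machine nodes* $(q,s)$ for each state $q$ and sign $s=\pm1$. All have dimension two. Let $r$ be the number of machine nodes. Label the connections as follows.

| From | To | Label |
|---|---|---|
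| $v_p$ ($p=2,3$) | $v_p$ | $\mathsf I_p/2$ |
| $v_2$ | $v_3$ | $1$ |
| $v_3$ | $(q_0,+1)$ | $1$ |
| $(q,s)$ | $(q',s')$ | $\mathsf I_{11}(\mathsf T+ss'\mathsf P_{q'q})/(100r)$ |

Each label is a finite sum of terms that take the image under a rational affine map $y\mapsto\alpha y+\beta$, with a rational weight $\gamma>0$. Replace each term by a link with matrix

$$\gamma\begin{bmatrix}\alpha&\beta\\0&1\end{bmatrix}.$$

Each affine map is the identity or has slope in $(0,9/11]$. One can therefore compute an integer $L\ge1$ such that all of them map $[-L,L]$ into itself.

The loops at each $v_p$ have total weight $1/2$. The weights leaving a machine node sum to $0.49$, because the terms in $\mathsf P$ cancel on summing over $s'$. So the matrix of total weights between nodes has spectral radius $1/2$. Every composition of the affine maps has $|\alpha|\le1$ and $|\beta|\le L$, so the hypothesis of Lemma 12 holds.

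Connect the hub to $v_2$ by $[0\ \ 1]^\top$. Connect $(q_h,+1)$ to the hub by the $2L+1$ links $[1\ \ {-k}]/J_0$ with $k=-L,\dots,L$. The constant $J_0>0$ is chosen below.

A path from the hub that has not yet returned has a product of the form $\gamma[y\ \ 1]^\top$. Identify it with a mass $\gamma$ at $y$. Let $m$ be the sum of these masses over all such paths ending at $(q_h,+1)$. This is a nonzero finite positive measure on $[-L,L]$, and

$$J=\frac1{J_0}\int\varphi\,dm,\qquad\varphi(y)=\sum_{k=-L}^L|y-k|.\tag{11}$$

*Step 4: evaluation.* Let $\{y\}$ be the fractional part of $y$, and put $\chi(y)=1-6\{y\}(1-\{y\})$. Direct summation gives $\int\chi\,d\omega_N=N^{-2}$. On $[-L,L]$,

$$\varphi(y)=y^2+L(L+1)+\tfrac16-\tfrac16\chi(y),\tag{12}$$

because the two sides agree at the integers and are affine between them.

The moments of orders $0,1,2$ of the total measures at the nodes satisfy a rational linear fixed-point system. Its matrix is block triangular in the order of the moment, and its diagonal blocks are entrywise dominated by the weight matrix. The solution is therefore unique, and the polynomial part of (12) has a computable rational integral.

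It remains to integrate the periodic function $\chi$. Let $m_t(q,s)$ be the measure carried to $(q,s)$ by paths that use exactly $t$ links between machine nodes. Initially $m_0(q_0,+1)=\pi$, and the other measures vanish. Put

$$\bar m_t=\sum_{q,s}m_t(q,s),\qquad d_t(q)=m_t(q,+1)-m_t(q,-1).$$

The labels give

$$m_{t+1}(q',s')=\frac{\mathsf I_{11}}{100r}\Big(\mathsf T\bar m_t+s'\sum_q\mathsf P_{q'q}d_t(q)\Big).$$

Consequently,

$$\bar m_t=(0.49\,\mathsf I_{11})^t\pi,\qquad d_t=\Big(\frac{\mathsf I_{11}\mathsf P}{50r}\Big)^td_0,\qquad m=\sum_{t\ge1}\Big(\frac{\bar m_t}{r}+\frac{d_t(q_h)}2\Big).$$

By Steps 1 and 2, $d_t$ follows the run of the machine. If the machine does not halt, then $d_t(q_h)=0$ for all $t$. If it halts, then exactly one $d_t(q_h)$ is nonzero, and it is a positive multiple of some $\mathsf I_{11}^t\sigma_{a,b}$. The integral of $\chi$ against $\mathsf I_{11}^t\sigma_{a,b}$ is $\frac23\,4^{-a}9^{-b}121^{-t}>0$. Hence

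$$\int\chi\,dm=\frac1r\cdot\frac87\cdot\frac{18}{17}\sum_{t\ge1}\Big(\frac{0.49}{121}\Big)^t+h,$$

where $h>0$ if the machine halts and $h=0$ otherwise.

By (12), $\int\varphi\,dm$ is thus a computable positive rational number minus $h/6$. Choose that rational number as $J_0$. Then (11) gives $J=1-h/(6J_0)$, as required. ∎

## 5. Examples

The examples share one lower bound.

**Lemma 14.** Suppose that $F_{ij}=a_{ij}b_{ij}^\top$ for all $i,j$, and that $\sum_i|b_{ij}^\top a_{jk}|\ge\beta>0$ for all $j,k$. If $F\mathbb Z\subseteq\mu\mathbb Z$ for a square C-set and $\mu>0$, then $\mu\ge\beta$.

*Proof.* Let $d_{ij}$ be the length of the interval $b_{ij}^\top\mathbb Z_j$. These lengths are not all zero. Applying $b_{ij}^\top$ to $\bigoplus_kF_{jk}\mathbb Z_k\subseteq\mu\mathbb Z_j$ gives $\sum_k|b_{ij}^\top a_{jk}|\,d_{jk}\le\mu d_{ij}$. Summing over $i$ and $j$ proves the claim. ∎

### 5.1 Case 1: the factor $\sqrt\nu$ is attained

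For any $\nu$, let $M=\nu2^\nu$. Enumerate $\{\pm1\}^\nu\times\{1,\dots,\nu\}$ as $(s_l,k_l)$, with $l$ taken modulo $M$. Put

$$a_l=s_l/\sqrt M,\qquad b_l=\sqrt{\nu/M}\,e_{k_l},\qquad A_{ij}=a_{i+j}b_{i+j}^\top,\qquad B=0.$$

Then $\sum_la_la_l^\top=\sum_lb_lb_l^\top=I$. The choice $Q_i=I$ and $S_{ij}=a_{i+j}a_{i+j}^\top+\delta I$, with $\delta>0$, satisfies (8) whenever $\mu^2>1+M\delta$. Hence $\lambda\le1$.

On the other hand, $|b_l^\top a_{l'}|=\sqrt\nu/M$ for all $l,l'$, so Lemma 14 gives $\tau\ge\sqrt\nu$. By (7), $\lambda=1$ and $\tau=\sqrt\nu$.

### 5.2 Case 2: tubes that require a nonlinear law

Take $M=\nu$ subsystems of order $\nu$, with

$$A_{ij}=e_je_i^\top C,\qquad B_{ij}=e_je_i^\top D .$$

Entry $j$ of $x^{i+}$ is then entry $i$ of $Cx^j+Du^j$. Use unit cubes as tubes for an upper bound. For a lower bound, use Lemma 14 with $a_{ij}=e_j$ and $b_{ij}^\top=e_i^\top(C+DK_j)$. This gives

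$$\tau\le\max_{\|y\|_\infty\le1}\min_u\|Cy+Du\|_\infty,\qquad\tau_{\rm lin}\ge\min_k\min_u\|Ce_k+Du\|_1.\tag{13}$$

Now let $\nu=4$, $D=\mathbf 1$ and

$$C=\frac27\begin{bmatrix}1&1&1&1\\1&-1&-1&-1\\-1&1&-1&-1\\-1&-1&1&1\end{bmatrix}.$$

Any two rows differ in at most three places. For $\|y\|_\infty\le1$, the entries of $Cy$ therefore lie in an interval of length $12/7$. The law

$$\kappa_j(y)=-\tfrac12\Big(\max_i(Cy)_i+\min_i(Cy)_i\Big)$$

centres these entries, so $\tau\le6/7$.

Each column of $C$ has two entries of each sign, so (13) gives $\tau_{\rm lin}\ge8/7$. Strict tubes for a linear law would give an invariant square C-set, by the symmetrization in Remark 4. This plant thus has strict tubes, but not for any linear decentralized gain. The hypothesis of Theorem 7 is therefore strictly weaker than the existence of admissible linear tubes.

### 5.3 Case 3: the largest benefit of nonlinearity

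Kashin (1977) proved that there is an absolute constant $c_0$ with the following property. For every even $\nu$, some subspace $\mathcal E\subset\mathbb R^\nu$ of dimension $\nu/2$ satisfies $\sqrt\nu\,|z|\le c_0\|z\|_1$ for all $z\in\mathcal E$.

Let $\nu$ be a multiple of four, and use the network of Case 2 with $\operatorname{range}D=\mathcal E^\perp$. For $l=1,\dots,\nu/4$, choose a vertex $z_l$ of the polytope

$$[-1,1]^\nu\cap\mathcal E\cap\{z_1,\dots,z_{l-1}\}^\perp .$$

This polytope has dimension at least $\nu/4$. So $z_l$ has at least $\nu/4$ entries equal to $\pm1$, and $|z_l|\ge\sqrt\nu/2$. Let the columns of $C$ be the orthonormal vectors $z_l/|z_l|$, each repeated four times. Then $\|C\|=2$.

For $\|y\|_\infty\le1$, norm duality gives

$$\min_u\|Cy+Du\|_\infty=\max_{z\in\mathcal E,\ \|z\|_1\le1}z^\top Cy\le2c_0 .$$

If $Ce_k=z_l/|z_l|$, then $\|Ce_k+Du\|_1\ge z_l^\top(Ce_k+Du)=|z_l|$ for every $u$. By (13), $\tau\le2c_0$ and $\tau_{\rm lin}\ge\sqrt\nu/2$. The bound $\tau_{\rm lin}\le\sqrt\nu\,\tau$ implied by (7) is therefore optimal up to an absolute constant.

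## 6. Conclusion

For linear networks under state feedback, nonlinear laws can enlarge the class of plants that admit strict tubes. They cannot take it beyond the plants for which the block-diagonal LMI (3) is feasible. The usual stabilizability assumption is therefore necessary for decentralized strict tubes, however they are designed.

In the decentralized case, local LMIs determine which couplings allow such tubes, up to a factor that depends only on the order of the subsystems. An exact test exists for first-order subsystems and is impossible from order two onwards. The best constant in Theorem 10(iii), and the extension to output feedback, remain open.

## References

- Barker, G.P., Berman, A. and Plemmons, R.J. (1978). Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra*, 5.
- Bost, J.-B. and Connes, A. (1995). Hecke algebras, type III factors and phase transitions with spontaneous symmetry breaking in number theory. *Selecta Mathematica*, 1.
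- Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9.
- Farina, M. and Scattolini, R. (2012). Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica*, 48.
- Furieri, L., Zheng, Y., Papachristodoulou, A. and Kamgarpour, M. (2019). On separable quadratic Lyapunov functions for convex design of distributed controllers. arXiv:1903.04096.
- Geromel, J.C., Bernussou, J. and Peres, P.L.D. (1994). Decentralized control through parameter space optimization. *Automatica*, 30.
- Ghasemi, K., Sadraddini, S. and Belta, C. (2019). Compositional synthesis of decentralized robust set-invariance controllers for large-scale linear systems. arXiv:1909.06425.
- Hayat, A., Li, J. and Zhou, Z. Boundary stability of nonlinear hyperbolic systems in different norms. Preprint.
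- Hernandez, B., Baldivieso, P. and Trodden, P. (2017). Distributed MPC: guaranteeing global stability from locally designed tubes. *IFAC-PapersOnLine*, 50(1). arXiv:1611.00586.
- Johnson, W.B. and Jones, L. (1978). Every $L_p$ operator is an $L_2$ operator. *Proceedings of the AMS*, 72.
- Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11.
- Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. *ICALP*. arXiv:1804.06170.
- Langbort, C., Chandra, R.S. and D'Andrea, R. (2004). Distributed control design for systems interconnected over an arbitrary graph. *IEEE Transactions on Automatic Control*, 49.
- Mayne, D.Q., Seron, M.M. and Raković, S.V. (2005). Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
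- Nilsson, P. and Ozay, N. (2016). Synthesis of separable controlled invariant sets for modular local control design. *American Control Conference*. arXiv:1510.02990.
- Protasov, V.Yu. (1997). The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61.
- Quartz, T., Shevchenko, I.O., De Sterck, H. and Liu, J. (2026). Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562.
- Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics*, 33.
- Raković, S.V., Kern, B. and Findeisen, R. (2010). Practical set invariance for decentralized discrete time systems. *IEEE Conference on Decision and Control*.
- Riverso, S., Farina, M. and Ferrari-Trecate, G. (2014). Plug-and-play model predictive control based on robust control invariant sets. *Automatica*, 50. arXiv:1210.6927.
- Sootla, A., Zheng, Y. and Papachristodoulou, A. (2019). On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities. arXiv:1910.02469.
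- Stoorvogel, A.A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Transactions on Automatic Control*, 40.
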